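# Exact recovery of mixtures of rotated images with sum-of-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns a mixture of $K$ randomly rotated images, to any desired precision, from its second and third moments. For Gaussian images with $R$ rings and angular bandwidth $L\ge \mathrm{polylog}(RL)$, it succeeds for $K\le R^{3/2}L^{1/2}/\mathrm{polylog}(RL)$. When $R\asymp L$, the number of classes can thus be nearly linear in the dimension $n=RL$, whereas decomposing a single frequency block of the third moment stops at about $n^{3/4}$ classes. For one ring, the bound reaches, up to logarithmic factors, the square-root threshold predicted by Boumal et al. (2018) and by Moitra and Wein (2019). The same bound holds for learning multi-channel convolutional dictionaries from third cumulants.

The main difficulty is that every class contributes a continuum of components to the third moment. We attach one rotation-invariant vector to each class, estimate the span of these vectors spectrally, and separate them with a degree-4 sum-of-squares relaxation.

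## 1 Introduction

Many data sets consist of noisy copies of a few templates, each seen in an unknown pose. A prominent example is *two-dimensional classification* in cryo-electron microscopy. In its basic model, every observation is one of $K$ unknown images, rotated by an unknown angle and corrupted by noise of level $\sigma$. The model is also called *heterogeneous multi-reference alignment*.

At high noise, individual observations can be neither aligned nor clustered, but their moments can still be estimated. Moments of order $d$ cost about $\sigma^{2d}$ samples, and order three is necessary [APS18, BBK+23]. This raises the question of how many classes an efficient algorithm can extract from third moments.

For one-dimensional signals of length $L$, Boumal, Bendory, Lederman and Singer [BBLS18] conjectured from experiments that the answer is about $\sqrt L$. Ma, Bendory, Boumal, Sigworth and Singer [MBB+20] extended their non-convex method to images, without a recovery guarantee. The provable approaches to such mixtures are of three kinds.

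1. *Higher moments* separate the classes at the price of a larger power of $\sigma$ [PWB+19, LM21].
2. *Overcomplete tensor decomposition* [GM15, MSS16] handles about $\sqrt L$ random signals when the group is finite and cyclic [Wei18]. For random images with $R$ rings, it applies to a single frequency block when $K\le R^{3/2}/\mathrm{polylog}(R)$. This bound gains nothing from the bandwidth.
3. *Tensor networks* handle continuous rotations of one ring. Moitra and Wein [MW19] allow $K\le L^{c}$ for an unspecified constant $c>0$. In time $L^{O(1/\varepsilon^4)}$ they output a long list that contains a $(1-\varepsilon)$-correlated vector for each signal. They expect $K\approx\sqrt L$ to be optimal, and they leave open how to select the true signals from the list.

Recent work on related models includes [WW26] for reflections and projections, and [BBE+26] for a single volume in cryo-electron microscopy.

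We show that $R^{3/2}L^{1/2}/\mathrm{polylog}(RL)$ random images can be recovered exactly in polynomial time. Up to logarithmic factors, this is the product of the conjectured thresholds for tensor decomposition in dimension $R$ (see [Wei23]) and for one-dimensional alignment. We expect it to be optimal in the same sense, but we prove no lower bound.

**Relation to tensor completion.** In the Fourier basis, the third moment reveals $\Theta(R^3L^2)$ entries of a rank-$K$ tensor in dimension $\Theta(n)$, where $n=RL$. Sum-of-squares completes incoherent tensors from $K\cdot\tilde O(n^{3/2})$ *random* entries, approximately by Barak and Moitra [BM16], and exactly for orthogonal components by Potechin and Steurer [PS17]. Equating the two counts gives our bound on $K$. Those theorems do not apply here, because our entries form a fixed algebraic pattern and the completion is not unique: rotating any component leaves all observed entries unchanged.

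### 1.1 Results

An *image* with $R$ rings and bandwidth $L$ is a sequence $x=(x_a)_{|a|\le L}$ of vectors $x_a\in\mathbb C^R$ with $x_{-a}=\bar x_a$. Here $x_a$ lists the $a$-th Fourier coefficients of the rings. Rotation acts by $(\theta\cdot x)_a=e^{ia\theta}x_a$.

An image is *Gaussian* if $x_1,\dots,x_L$ are independent circular complex Gaussians with covariance $\mathrm{Id}/R$. The vector $x_0$ may be arbitrary with $\|x_0\|\le n$.

Consider images $x_1,\dots,x_K$ with weights $w_1,\dots,w_K$, and write $x_{ka}$ for frequency $a$ of image $k$. Under uniform rotations, the nonzero second and third moments, multiplied by $K$, are

$$
\Sigma_a=K\sum_k w_k\,x_{ka}x_{ka}^*,\qquad T_{abc}=K\sum_k w_k\,x_{ka}\otimes x_{kb}\otimes x_{kc}\quad(a+b+c=0).
$$

**Theorem 1.1 (main).** *There are an absolute constant $C$ and a randomized algorithm with the following guarantee. Let $n=RL$ and suppose that*

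$$
L\ge(\log n)^{2C},\qquad K\le R^{3/2}L^{1/2}/(\log n)^{C}.
$$

*Fix unknown weights $w_k\in[\frac1{8K},\frac8K]$, and let $x_1,\dots,x_K$ be independent Gaussian images. The algorithm receives $K$, a number $0<\eta\le n^{-C}$, and the moments $\Sigma,T$ with arbitrary entrywise errors of at most $\eta$. It runs in time $\mathrm{poly}(n,\log\frac1\eta)$. With probability $1-n^{-\omega(1)}$, it outputs the $K$ weights and images with entrywise error at most $n^C\eta$, up to their order and a rotation of each image.*

With exact moments, every $\eta$ is allowed. This is the sense in which the recovery is exact.

**Corollary 1.2.** *Under the same assumptions, suppose we observe independent samples $\theta\cdot x_k+\sigma\xi$. Here $k\sim w$, the angle $\theta$ is uniform, $\xi$ is standard Gaussian noise, and $\sigma$ is known. For $0<\varepsilon<1$, the weights and images can be learned to error $\varepsilon$ from $(1+\sigma^6)\,n^{O(1)}/\varepsilon^2$ samples, in time polynomial in this number.*

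The theorem also applies to the convolutional model of Huang and Anandkumar [HA15], with $R$ channels. One observes $\sum_k f_k\circledast s_k$, where $\circledast$ is cyclic convolution and $f_k\in\mathbb R^{R\times(2L+1)}$ are unknown filters. The activations are independent, and the entries of $s_k$ have third cumulant $\gamma_k\in[\frac18,8]$.

**Corollary 1.3.** *Let $K,R,L$ be as in Theorem 1.1, and let the filters have independent $N(0,1/(R(2L+1)))$ entries. With probability $1-n^{-\omega(1)}$, the scaled filters $\gamma_k^{1/3}f_k$ can be computed from the third cumulant of the observations, up to order and cyclic shifts, to error $\varepsilon$ in time $\mathrm{poly}(n,\log\frac1\varepsilon)$.*

## 2 Techniques

**Lifting.** For a shift $s$, associate with image $k$ the sequence of matrices $(x_{ka}x_{k,a+s}^*)_a$. A rotation multiplies this sequence by a scalar, and for $s=0$ it leaves the sequence unchanged. Thus a whole orbit spans just one dimension.

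To find the span of the $K$ lifted vectors, we contract two copies of $T$ along one leg. This is the matrix $\sum_r T_r\otimes T_r^{\mathsf T}$, built from the slices of a tensor, that is used in [HSS15, BM16, PS17]. In our setting it splits into one block for each shift. We always contract the leg of *highest* frequency. The error is then a matrix martingale when the frequencies are revealed in increasing order, and its norm is about $K/(R^{3/2}L^{1/2})$.

**Separating the classes.** On the span of the centered lifted vectors for $s=0$, the known cubic form $Y\mapsto\sum_a\operatorname{tr}Y_a^3$ is close to a multiple of the sum of the cubes of the unknown coordinates. We prove this in degree-4 sum-of-squares, in a way that tolerates the error in the span. We then round by the method of Ma, Shi and Steurer [MSS16]. The span of the squared components plays a related role for ordinary tensors in [HSS19, DdL+22].

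**Phases.** The previous step gives most of the vectors $x_{ka}$ up to separate phases. The shifts $s=1,2,4,\dots$ give the relative phases, up to one unknown scalar for each shift. We show that these scalars can be made consistent with a single rotation.

**Exactness.** We first fit each image alone, treating the others as noise. This reduces its error to about $\sqrt{K/(R^2L)}$. We then fit all images jointly under spectral norm constraints, similar to those of [AGJ15]. Both steps need the derivative of the moment map to be well conditioned transversally to the orbit. This follows from a spectral gap for a weighted graph on the frequencies.

## 3 Preliminaries

**Parameters.** We assume that $n$ is large, and we set

$$
\delta=(\log n)^{-C},\quad \Lambda=(\log n)^{c_0},\quad m=\lfloor L/2\rfloor,\quad \kappa=1+\tfrac KR,\quad \kappa_2=1+\tfrac K{R^2},\quad \rho^2=\tfrac K{R^2L}.
$$

The absolute constant $c_0$ is fixed first, and $C$ is then taken large enough. Constants in $O(\cdot)$ and $\Omega(\cdot)$, and the powers of $\log n$ in $\tilde O(\cdot)$, do not depend on $C$. In particular, $\tilde O(1)\cdot\delta^{\Omega(1)}=\delta^{\Omega(1)}$. The hypotheses of Theorem 1.1 give

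$$
L^{-1/2}\le\delta,\qquad \kappa\le2\delta\sqrt n,\qquad \kappa_2\le2\delta\sqrt L,\qquad \rho^2\le\delta/\sqrt n\le\delta^2. \tag{3.1}
$$

Let $\lambda_k=(Kw_k)^{1/3}\in[\frac12,2]$ and $u_k=\lambda_kx_k$. Let $X_a$ be the $R\times K$ matrix with columns $x_{ka}$, and let $G_a=X_a^*X_a$. For matrices, $\|\cdot\|$ is the spectral norm and $\circ$ is the entrywise product.

**The core.** Most of the work concerns the *core* frequencies $I=\{\pm1,\dots,\pm m\}$. Let $V$ be the real space of images restricted to $I$, with inner product $\langle f,g\rangle=\frac1{2m}\sum_{a\in I}f_a^*g_a$. For $y\in V$, the tangent to its orbit is $\dot y=(i\frac amy_a)_a$. For a complex scalar $\omega$, the image $\omega\star y$ is obtained by multiplying the positive frequencies by $\omega$ and the negative ones by $\bar\omega$.

Let $\mathcal Z=\{(a,b,c)\in I^3:a+b+c=0\}$. For families of tensors indexed by $\mathcal Z$, we use the inner product $(2m)^{-2}\sum_{\mathcal Z}\langle S_{abc},S'_{abc}\rangle$. Define

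$$
[f,g,h]=(f_a\otimes g_b\otimes h_c)_{\mathcal Z},\qquad B(y)=[y,y,y],\qquad D_yh=[h,y,y]+[y,h,y]+[y,y,h].
$$

On the core, $T=\sum_kB(u_k)$. Permuting the three legs is an isometry.

For $\gamma\in\mathbb C^I$, put $\|\gamma\|^2=\frac1{2m}\sum_a|\gamma_a|^2$ and $|\gamma|_*=\sup_\theta|\frac1{2m}\sum_a\gamma_ae^{ia\theta}|$. A sum over $\mathcal Z$ is the integral of a product of three trigonometric polynomials. Cauchy–Schwarz and Parseval therefore give

$$
\Big|(2m)^{-2}\sum_{\mathcal Z}\gamma_a\gamma'_b\gamma''_c\Big|\le\|\gamma\|\,\|\gamma'\|\,|\gamma''|_*. \tag{3.2}
$$

For $f,g\in V$, write $f^*g$ for the *sequence* $(f_a^*g_a)_{a\in I}$. Then $|f^*g|_*\le\|f\|\|g\|$, and

$$
|\langle[f,g,h],[f',g',h']\rangle|\le\|f^*f'\|\,\|g^*g'\|\,|h^*h'|_*, \tag{3.3}
$$

$$
\|[f,g,h]\|\le\|f\|\,\|g\|\max_c\|h_c\|. \tag{3.4}
$$

**Pseudo-expectations.** A degree-4 pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most 4, with $\tilde{\mathbb E}1=1$, that is nonnegative on squares. It *satisfies* a quadratic constraint $q\ge0$ if $\tilde{\mathbb E}\,q\ell^2\ge0$ for every affine $\ell$. These conditions define a semidefinite program.

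For a linear form $\ell$ and $b>0$, we will use the rule

$$
\tilde{\mathbb E}\text{ satisfies }(\ell-t)^2\le b^2\quad\Longrightarrow\quad\tilde{\mathbb E}\,\ell^3\le(t+b)\,\tilde{\mathbb E}\,\ell^2. \tag{3.5}
$$

It follows from the identity $2b(t+b-\ell)=(b^2-(\ell-t)^2)+(t+b-\ell)^2$.

As usual, we describe eigenvectors and solutions of convex programs as exact. They can be computed to accuracy $\eta\cdot2^{-\mathrm{poly}(n)}$ within our time bound, and all estimates below tolerate such errors.

## 4 Recovery algorithm

For $0\le s<m$, let $H_s$ be the space of sequences $Q=(Q_a)_{a\in[m-s]}$ of complex $R\times R$ matrices, with $\langle P,Q\rangle=\frac1m\sum_a\operatorname{tr}P_a^*Q_a$. For $s=0$ we allow only Hermitian matrices, so that $H_0$ is a real space. Put $\tau_s=1-s/m$.

For $y\in V$, define $\beta^s(y)=(y_ay_{a+s}^*)_a\in H_s$, and abbreviate $\beta_k^s=\beta^s(x_k)$. With $\iota=(\mathrm{Id}/R)_a\in H_0$, the *centered lifts* are

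$$
\alpha_k^0=\beta_k^0-\iota,\qquad \alpha_k^s=\beta_k^s\quad(s\ge1).
$$

Let $A^s$ be the linear map $e_k\mapsto\alpha_k^s$, and let $A_a^s$ be its block $e_k\mapsto\alpha_{ka}^s$. Their domain is $\mathbb R^K$ for $s=0$ and $\mathbb C^K$ otherwise. For $Y\in H_0$ and $s\ge1$, let $\mathcal L_Y$ be the self-adjoint operator $(Q_a)_a\mapsto(Y_aQ_a)_a$ on $H_s$.

For $a,b\in[m]$ and $r\in[R]$, the $r$-th slice of $T_{a,b,-a-b}$ is the matrix

$$
T^r_{a,b}=\sum_k\overline{u_{k,a+b}(r)}\;u_{ka}u_{kb}^{\mathsf T}.
$$

From these slices we form the operator $M^s$ on $H_s$ given by

$$
(M^sQ)_a=\frac1m\sum_{b\in[m-s]}\sum_{r\in[R]}T^r_{a,b+s}\,Q_b^{\mathsf T}\,(T^r_{a+s,b})^*.
$$

> **Algorithm 4.1 (recovery of a mixture of rotated images).**
>
> **Input:** $K$, $\eta$, and estimates of $\Sigma$ and $T$.
>
> **Operation:**
> 1. For $s=0$ and for each power of two $s\le m/2$, estimate the range of $A^s$ from $M^s$ (§4.1).
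> 2. Estimate the vectors $\alpha_k^0$ by degree-4 sum-of-squares (§4.2).
> 3. Synchronize phases to estimate the core of each $u_k$ (§4.4).
> 4. Refine these estimates, first separately and then jointly (§4.5).
> 5. Compute the remaining frequencies and the weights by least squares (§4.6).

The analysis uses only the following deterministic properties of the images.

**Definition 4.2.** The instance is *regular* if the following hold for all $k\ne l$, all nonzero frequencies $a$, and all $0\le s<m$.

- **(R1) Sizes.** We have $\|x_{ka}\|^2\le\Lambda$ and $\|X_a\|^2\le\Lambda\kappa$. On the core,
$$\big|\|x_k\|^2-1\big|\le\Lambda/\sqrt n,\qquad \|\dot x_k\|\ge\tfrac12,\qquad \big|\|B(x_k)\|^2-\tfrac34\big|\le\Lambda\delta.$$
For each $t\in(0,1)$, at most $(3t+\Lambda\delta)m$ indices $a\in[m]$ have $\|x_{ka}\|^2\le t$.
- **(R2) Incoherence.** $\sup_\theta|\frac1m\sum_{a=1}^mx_{ka}^*x_{la}e^{ia\theta}|\le\Lambda/\sqrt n$.
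- **(R3) Lifts.** $\|M^s-\sum_k\lambda_k^6\beta_k^s\beta_k^{s*}\|\le\Lambda\delta$ and $\|A^{s*}A^s-\tau_s\mathrm{Id}\|\le\Lambda\delta$.
- **(R4) Fourth moments.** The function $\Lambda\|f\|^4-\frac1m\sum_a\|A_a^sf\|_F^4$ is nonnegative. For $s=0$ it is a sum of squares.
- **(R5) Third moments.** With $\mu=1+R^{-2}$, there is a real $K\times K^2$ matrix $\Delta$ with $\|\Delta\|\le\Lambda\delta$ and
$$\frac1m\sum_a\operatorname{tr}(A_a^0f)^3=\mu\sum_kf_k^3+\langle f,\Delta(f\otimes f)\rangle.$$
For $s\ge1$, we have $\|A^{s*}\mathcal L_{\alpha_k^0}A^s-\tau_se_ke_k^*\|\le\Lambda\delta$.
- **(R6) Products.** For $c\ne0$ and any interval, let $J$ be the set of $b$ in that interval with $1\le|b|,|c-b|\le L$. Then $\|\frac1m\sum_{b\in J}(G_b\circ G_{c-b}-\mathrm{Id})\|\le\Lambda\delta$.
- **(R7) Interference.** With $E_k=T-B(u_k)$, every $h\in V$ satisfies $|\langle E_k,[h,u_k,u_k]\rangle|\le\Lambda\rho\|h\|$.
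- **(R8) Gap.** Every $h\in V$ satisfies $\|D_{x_k}h\|\ge\frac15\operatorname{dist}(h,\mathbb R\dot x_k)$.

Rotating the images individually preserves $T$, $\Sigma$ and regularity.

**Theorem 4.3.** *On every regular instance, Algorithm 4.1 has the guarantee of Theorem 1.1.*

**Theorem 4.4.** *Independent Gaussian images form a regular instance with probability $1-n^{-\omega(1)}$.*

These two theorems imply Theorem 1.1. We prove the first in this section and the second in Sections 5 and 6.

### 4.1 Estimating the lifted subspaces

Let $\Pi$ be the projector of $H_0$ orthogonal to $\iota$. For $1\le s\le m/2$, let $P_s$ project onto the top $K$ eigenvectors of the self-adjoint part of $M^s$, computed from the input. Define $P_0$ in the same way from $\Pi M^0\Pi$.

**Lemma 4.5.** *We have $\|A^0-\Pi A^0\|\le\Lambda\delta$. For $0\le s\le m/2$, we have $\|P_s-\tau_s^{-1}A^sA^{s*}\|\le\tilde O(\delta)$.*

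*Proof.* Since $\|\iota\|^2=1/R$ and $\langle\iota,\alpha_k^0\rangle=(\|x_k\|^2-1)/R$, condition (R1) gives $\|A^0-\Pi A^0\|^2\le\Lambda^2K/(Rn)=\Lambda^2\rho^2$. This proves the first claim.

Input errors change $M^s$ by at most $n^{O(1)}\eta\le\delta$. Also $\Pi\beta_k^0=\Pi\alpha_k^0$. By (R3), the operator that defines $P_s$ is therefore within $\tilde O(\delta)$ of $A^s\operatorname{diag}(\lambda_k^6)A^{s*}$. The latter has exactly $K$ nonzero eigenvalues, all $\Theta(1)$. By the Davis–Kahan theorem, $P_s$ is within $\tilde O(\delta)$ of the projector onto the range of $A^s$. By (R3), so is $\tau_s^{-1}A^sA^{s*}$. ∎

### 4.2 Separating the classes with sum-of-squares

In this subsection we drop the superscript $0$ and put $\varepsilon=\sqrt\delta$. A degree-4 pseudo-expectation in the variable $Y\in H_0$ is *admissible* if it satisfies the constraints $\|Y\|^2\le1+\varepsilon$ and $\|Y_a\|_F^2\le4\Lambda^2$ for all $a$, and if

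$$
\tilde{\mathbb E}\,\|Y-P_0Y\|^2\le\varepsilon^2,\qquad \tilde{\mathbb E}\,\frac1m\sum_a\operatorname{tr}Y_a^3\ge\mu-\varepsilon.
$$

By (R1), (R3), (R5) and Lemma 4.5, every probability distribution on $\{\alpha_1,\dots,\alpha_K\}$ is admissible. For the analysis, we introduce the linear forms $f=A^*Y$.

**Lemma 4.6.** *For some $\varepsilon_1=\tilde O(\varepsilon)$, every admissible $\tilde{\mathbb E}$ satisfies the constraint $\|f\|^2\le1+\varepsilon_1$ and has $\tilde{\mathbb E}\sum_kf_k^3\ge1-\varepsilon_1$.*

*Proof.* The first claim holds because $\|A\|^2\|Y\|^2-\|f\|^2$ is a sum of squares. It implies $\tilde{\mathbb E}\|f\|^4=O(1)$.

Let $Y'=Af$. Lemma 4.5 gives $\tilde{\mathbb E}\|Y-Y'\|^2=O(\varepsilon^2)$. For Hermitian matrices $P,Q$,

$$
\operatorname{tr}(P^3-Q^3)=\operatorname{tr}\big[(P-Q)(P^2+PQ+Q^2)\big]\le\frac1{2\varepsilon}\|P-Q\|_F^2+O(\varepsilon)\big(\|P\|_F^4+\|Q\|_F^4\big).
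$$

This inequality has a degree-4 sum-of-squares proof, because $\|PQ\|_F^2\le\|P\|_F^2\|Q\|_F^2$ has one. Apply it to $P=Y_a$ and $Q=Y'_a$, and average over $a$. By admissibility and (R4), the pseudo-expectation of the right-hand side is $\tilde O(\varepsilon)$. Hence

$$
\tilde{\mathbb E}\,\frac1m\sum_a\operatorname{tr}(A_af)^3\ge\mu-\tilde O(\varepsilon).
$$

Now use (R5) and the sum-of-squares inequality $\langle f,\Delta(f\otimes f)\rangle\le\frac12\|\Delta\|(\|f\|^2+\|f\|^4)$. ∎

The next lemma lets us test a rough candidate and improve it at the same time.

**Lemma 4.7.** *Let $z\in H_0$ be a unit vector. If an admissible $\tilde{\mathbb E}$ satisfies $\|Y-z\|^2\le0.01$, then $\|\tilde{\mathbb E}Y-\alpha_k\|\le\delta^{\Omega(1)}$ for some $k$.*

*Proof.* Let $t=A^*z$, and let $k$ maximize $t_k$. Since $\|t\|\le1+o(1)$, we have $t_l\le0.72$ for $l\ne k$. Moreover, $\tilde{\mathbb E}$ satisfies $(f_l-t_l)^2\le0.11^2$. By (3.5),

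$$
\tilde{\mathbb E}f_l^3\le0.9\,\tilde{\mathbb E}f_l^2\quad(l\ne k),\qquad \tilde{\mathbb E}f_k^3\le(1+\varepsilon_1)\,\tilde{\mathbb E}f_k^2.
$$

Put $v=\sum_{l\ne k}\tilde{\mathbb E}f_l^2$. Lemma 4.6 gives $1-\varepsilon_1\le(1+\varepsilon_1)(1+\varepsilon_1-v)+0.9v$, so $v=O(\varepsilon_1)$. Therefore both $\tilde{\mathbb E}f_k^3$ and $\tilde{\mathbb E}f_k^2$ are at least $1-O(\varepsilon_1)$.

Since $\tilde{\mathbb E}f_k^4\le(1+\varepsilon_1)\tilde{\mathbb E}f_k^2$, we get $\tilde{\mathbb E}(1-f_k^2)^2=O(\varepsilon_1)$. Cauchy–Schwarz then gives $|\tilde{\mathbb E}(f_k-f_k^3)|=O(\sqrt{\varepsilon_1})$. Thus $\langle\alpha_k,\tilde{\mathbb E}Y\rangle=\tilde{\mathbb E}f_k\ge1-O(\sqrt{\varepsilon_1})$. Both vectors have norm at most $1+\varepsilon$, and the claim follows. ∎

**Lemma 4.8.** *In polynomial time, with probability $1-n^{-\omega(1)}$, we can compute $\hat\alpha_1,\dots,\hat\alpha_K$ such that, after reordering, $\|\hat\alpha_k-\alpha_k\|\le\delta^{\Omega(1)}$ and $\max_a\|\hat\alpha_{ka}\|_F\le2\Lambda$.*

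*Proof.* We find the vectors one at a time. Suppose that $t\ge1$ classes remain. Compute an admissible $\tilde{\mathbb E}$ with two further properties:

- It satisfies $\langle\hat\alpha_j,Y\rangle^2\le1/\log n$ for every $\hat\alpha_j$ found so far.
- The tensor $N=t\,\tilde{\mathbb E}\,Y^{\otimes3}$ has norm at most $1+\varepsilon$ as a map $H_0\to H_0\otimes H_0$.

This is a semidefinite program. The uniform distribution on the remaining $\alpha_k$ is feasible, since for it $\|N\|\le\|A\|^3$.

For each class $j$ already found, $\tilde{\mathbb E}$ satisfies $f_j^2\le3/\log n$. By (3.5), these classes contribute at most $o(1)$ in total to $\tilde{\mathbb E}\sum_jf_j^3$. So some remaining $k$ has $t\,\tilde{\mathbb E}f_k^3\ge1-o(1)$. Let $v=\alpha_k/\|\alpha_k\|$. The matrix $N(v)$ has Frobenius norm at most $1+\varepsilon$, and $v^{\mathsf T}N(v)v\ge1-o(1)$. Hence $\|N(v)-vv^{\mathsf T}\|_F=o(1)$.

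Draw a standard Gaussian $g\in H_0$ and write $g=g_1v+g'$ with $g'\perp v$. By the symmetry of $N$, the Gaussian series $N(g')$ has variance parameter at most $(1+\varepsilon)^2$. So $\|N(g')\|=O(\sqrt{\log n})$ with probability at least $\frac12$, by Fact 5.1(b) below. Independently, with probability $n^{-O(1)}$, the coefficient $g_1$ is at least $1000$ times this bound. In that case a top unit eigenvector $z$ of $N(g)$, with the right sign, satisfies $\|z-\alpha_k\|\le0.1$.

Repeat this $n^{O(1)}$ times. For each candidate $\pm z$, solve the program of Lemma 4.7, and record $\tilde{\mathbb E}Y$ if it is feasible. Every recorded vector is $\delta^{\Omega(1)}$-close to some $\alpha_j$, and its blocks have norm at most $2\Lambda$. With probability $1-n^{-\omega(1)}$, one of them is close to $\alpha_k$. Distinct lifts are at distance $\sqrt2-o(1)$ or more, so we keep any recorded vector at distance more than $1$ from all earlier ones. ∎

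### 4.3 Two bounds on the cubic form

**Lemma 4.9.** *For all $f,g,h\in V$, all $k$, and all unit scalars $\omega$:*

1. *Both $|\langle T,[f,g,h]\rangle|$ and $|\langle E_k,[f,g,h]\rangle|$ are at most $\tilde O(1)\|f\|\|g\|\|h\|$.*
2. $|\langle E_k,[f,g,\omega\star x_k]\rangle|\le\tilde O(\delta)\|f\|\|g\|$.

*Proof.* Take $f,g,h$ of norm one. Split $\mathcal Z$ into six parts, according to the position and sign of the frequency of largest modulus. Up to conjugation and a permutation of $f,g,h$, each part contributes

$$
(2m)^{-2}\sum_{c\le m}\sum_rh_c(r)\,\psi_{c,r},\qquad\text{where}\quad \psi_{c,r}=\sum_{a,b\in[m],\ a+b=c}f_a^*\,T^r_{a,b}\,\bar g_b.
$$

Since $\sum_{c=1}^m\|h_c\|^2=m$, it suffices to show that $\sum_{c\le2m}\sum_r|\psi_{c,r}|^2=O(m^3)$. Expanding the squares pairs $(a,b+s)$ with $(a+s,b)$, which gives

$$
\sum_{c\le2m}\sum_r|\psi_{c,r}|^2\le2m^2\sum_{s=0}^{m-1}\big|\langle\beta^s(f),M^s\beta^s(g)\rangle\big|.
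$$

We have $\sum_s\|\beta^s(f)\|^2\le m$, and likewise for $g$. For $s\ge1$, (R3) gives $\|M^s\|=O(1)$, so these inner products sum to $O(m)$. For $s=0$, we have $\langle\beta^0(f),\iota\rangle=1/R$, and so

$$
\sum_k\langle\beta^0(f),\beta_k^0\rangle^2\le2\|A^0\|^2m+2K/R^2=O(m).
$$

By (R3), the inner product for $s=0$ is also $O(m)$. This proves the bound for $T$. The bound for $B(u_k)$, and hence for $E_k$, follows from (3.3) and (R1).

For part 2, (3.3) and (R2) bound the expression by $\tilde O(n^{-1/2})\sum_l\|x_l^*f\|\|x_l^*g\|$. By (R1), $\sum_l\|x_l^*f\|^2\le\Lambda\kappa$, and the same holds for $g$. Finally, $\kappa/\sqrt n\le2\delta$. ∎

### 4.4 Recovering the phases

In this subsection, scalar sequences have norm $\|y\|^2=\frac1m\sum_a|y_a|^2$. The last step of the next proof is the eigenvector method for angular synchronization [Sin11].

**Lemma 4.10.** *Suppose that, for each power of two $s\le m/2$, we are given unit scalars $(y_a^s)_{a\in[m-s]}$ with*

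$$
\|y^s-(\omega_s\xi_a\bar\xi_{a+s})_a\|\le\gamma,
$$

*where $\omega_s$ and $\xi_a$ are unknown unit scalars. Then we can efficiently compute unit scalars $\hat\xi_a$ with $\|\hat\xi-(\nu e^{ia\theta}\xi_a)_a\|=O(\gamma\log m)$, for some angle $\theta$ and unit scalar $\nu$.*

*Proof.* For $s=1,2,4,\dots$ in turn, multiply $y^{2s}$ by the unit scalar that brings it closest to $(y_a^sy_{a+s}^s)_a$, and update $\omega_{2s}$ accordingly. The latter sequence is within $2\gamma$ of $(\omega_s^2\xi_a\bar\xi_{a+2s})_a$. After this step, therefore, $|\omega_{2s}-\omega_s^2|=O(\gamma)$.

For the analysis, set $\zeta_s=\omega_s$ at the largest $s$. Going downward, let $\zeta_s$ be the square root of $\zeta_{2s}$ that is closest to $\omega_s$. The angle $d_s$ between $\zeta_s$ and $\omega_s$ obeys $d_s\le\frac12d_{2s}+O(\gamma)$. Hence $|\omega_s-\zeta_1^s|=O(\gamma)$ for all $s$. With $\xi'_a=\zeta_1^{-a}\xi_a$, each $y^s$ is within $O(\gamma)$ of $(\xi'_a\bar\xi'_{a+s})_a$.

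Write each $d<m$ as a sum of $O(\log m)$ available shifts. Define $W_{a,a+d}$ as the product of the $y$'s along the corresponding path from $a$ to $a+d$. Complete $W$ to a Hermitian matrix with unit diagonal. The triangle inequality, applied on each diagonal, gives $\|W-\xi'\xi'^*\|_F=O(\gamma m\log m)$.

A suitably scaled top eigenvector of $W$ is then within $O(\gamma\log m)$ of $\nu\xi'$, for some unit $\nu$. Replacing its entries by their phases at most doubles the error. ∎

**Lemma 4.11.** *We can efficiently compute $\hat u_1,\dots,\hat u_K\in V$ with $\min_\theta\|\hat u_k-\theta\cdot u_k\|\le\varepsilon_0$, where $\varepsilon_0=\delta^{\Omega(1)}$.*

*Proof.* Fix $k$ and write $x=x_k$.

*Shifted lifts.* Let $1\le s\le m/2$ and $Y=\hat\alpha_k-\alpha_k^0$. For a unit vector $f$, Cauchy–Schwarz and (R4) give

$$
|\langle A^sf,\mathcal L_YA^sf\rangle|\le\frac1m\sum_a\|Y_a\|_F\|A_a^sf\|_F^2\le\sqrt\Lambda\,\|Y\|.
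$$

Combine this with (R5), Lemma 4.5 and the bound $\|\mathcal L_{\hat\alpha_k}\|\le2\Lambda$. It follows that $P_s\mathcal L_{\hat\alpha_k}P_s$ is within $\delta^{\Omega(1)}$ of $\tau_s^{-1}\alpha_k^s\alpha_k^{s*}$. Its top eigenvector $q^s$, scaled to norm $\sqrt{\tau_s}$, is within $\delta^{\Omega(1)}$ of $\omega_s\alpha_k^s$ for some unit scalar $\omega_s$.

*Single frequencies.* Let $v_av_a^*$ be a best positive semidefinite approximation of rank at most one to $\hat\alpha_{ka}+\mathrm{Id}/R$, in Frobenius norm. Then $\|v_a\|=\tilde O(1)$. Choose unit scalars $\xi_a$ with $x_a^*(\xi_av_a)\ge0$. With $\|\cdot\|_1$ the trace norm,

$$
\|\xi_av_a-x_a\|^2\le\|v_av_a^*-x_ax_a^*\|_1\le2\sqrt2\,\|Y_a\|_F.
$$

Consequently, $v_a^*q_a^sv_{a+s}$ differs from $\omega_s\xi_a\bar\xi_{a+s}\|x_a\|^2\|x_{a+s}\|^2$ by at most $\gamma_0=\delta^{\Omega(1)}$ on average over $a$.

Let $y_a^s$ be the phase of $v_a^*q_a^sv_{a+s}$. By (R1), both squared norms exceed $\gamma_0^{1/4}$ for all but a $\delta^{\Omega(1)}$ fraction of the indices. At those indices, passing to phases multiplies the error by at most $2\gamma_0^{-1/2}$. Phase errors are always at most 2, so Lemma 4.10 applies with $\gamma=\delta^{\Omega(1)}$.

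Define $z\in V$ by $z_a=\hat\xi_av_a$ for $a>0$. Then $\|z-\nu\star(\theta\cdot x)\|\le\delta^{\Omega(1)}$.

*The scalars $\nu$ and $\lambda_k$.* For unit $\omega$, we have $\langle B(x),B(\omega\star x)\rangle=\operatorname{Re}(\omega)\|B(x)\|^2$. By Lemma 4.9 and (R1), uniformly in $\omega$,

$$
\langle T,B(\omega\star z)\rangle=\tfrac34\lambda_k^3\operatorname{Re}(\omega\nu)\pm\delta^{\Omega(1)}.
$$

The input error in $T$ is absorbed in the last term. On the unit circle, the left-hand side is a real-linear function of $\omega$, so we can find its maximizer $\omega$ and its maximum $\psi$. Output $\hat u_k=(4\psi/3)^{1/3}\,\omega\star z$. ∎

### 4.5 Approximate solutions imply exact recovery

Rotate each true image so that $u_k$ is the point of its orbit closest to $\hat u_k$. Then $\langle\hat u_k,\dot u_k\rangle=0$. The map $y\mapsto\dot y$ is skew-adjoint, so $u_k$ lies in the known hyperplane

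$$
V_k=\{y\in V:\langle y,\dot{\hat u}_k\rangle=0\}.
$$

For $h\in V_k$ we have $|\langle h,\dot u_k\rangle|\le\varepsilon_0\|h\|$, and so $\operatorname{dist}(h,\mathbb R\dot u_k)\ge\frac12\|h\|$. By (R8),

$$
\|D_{u_k}h\|\ge\tfrac1{40}\|h\|\qquad(h\in V_k). \tag{4.1}
$$

Consider a map $\Phi$ with derivative $\Phi'_y$, a compact convex set $\mathcal C$, and a target $\hat T$. A *Gauss–Newton step* from $y\in\mathcal C$ is the convex program

$$
y^+\in\operatorname*{argmin}_{y'\in\mathcal C}\|\Phi(y)+\Phi'_y(y'-y)-\hat T\|.
$$

**Lemma 4.12.** *Let $u\in\mathcal C$ and $\hat T=\Phi(u)+E+E'$. Suppose that, whenever $y=u+h$ and $u+h'$ lie in $\mathcal C$,*

1. $\|\Phi(y)-\Phi'_yh-\Phi(u)\|\le\varepsilon\|h\|$,
2. $\|\Phi'_yh'\|\ge\frac1{50}\|h'\|-\varepsilon\|h\|$,
3. $|\langle E,\Phi'_yh'\rangle|\le(\gamma+\varepsilon\|h\|)\|h'\|$.

*Then $\|y^+-u\|=O(\varepsilon\|y-u\|+\gamma+\|E'\|)$.*

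*Proof.* Put $h'=y^+-u$, $d=\|\Phi'_yh'\|$ and $b=\varepsilon\|h\|+\gamma+\|E'\|$. Let $e$ be the remainder in condition 1. Comparing $y^+$ with the feasible point $u$ gives

$$
d^2\le2\langle E+E'-e,\Phi'_yh'\rangle\le2bd+2b\|h'\|.
$$

Condition 2 gives $\|h'\|\le50(d+b)$. Hence $d=O(b)$, and then $\|h'\|=O(b)$. ∎

When $\varepsilon=o(1)$, the iteration reaches error $O(\gamma+\|E'\|)$ at a geometric rate, from any starting point in $\mathcal C$. We use it twice. In both cases $\hat T$ is the core of the input, and $E'=\hat T-T$ has norm at most $n^{O(1)}\eta\le\rho$.

**Lemma 4.13 (separate fits).** *We can efficiently compute $u'_k\in V_k$ with $\|u'_k-u_k\|\le\Lambda^2\rho$.*

*Proof.* Take $\Phi=B$, $E=E_k$, and

$$
\mathcal C=\{y\in V_k:\ \|y-\hat u_k\|\le\varepsilon_0,\ \max_a\|y_a\|^2\le4\Lambda\}.
$$

This set contains $u_k$. Conditions 1 and 2 hold with $\varepsilon=\tilde O(\varepsilon_0)$, by (3.4) and (4.1). For condition 3, the symmetry of $E_k$ gives

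$$
\tfrac13\langle E_k,D_yh'\rangle=\langle E_k,[h',u_k,u_k]\rangle+2\langle E_k,[h',h,u_k]\rangle+\langle E_k,[h',h,h]\rangle.
$$

By (R7) and Lemma 4.9, its modulus is at most $(\Lambda\rho+\tilde O(\delta+\varepsilon_0)\|h\|)\|h'\|$. Lemma 4.12 now gives error $O(\Lambda\rho)$ after $O(\log n)$ steps. ∎

**Lemma 4.14 (joint fit).** *We can compute the cores of $u_1,\dots,u_K$ to error $n^{O(1)}\eta$ in time $\mathrm{poly}(n,\log\frac1\eta)$.*

*Proof.* Work in $V^K$ with $\|y\|^2=\sum_k\|y_k\|^2$. Take $\Phi(y)=\sum_kB(y_k)$ and $E=0$. Let $\mathcal C$ be the set of $y$ such that, for all $k$ and $a$,

$$
y_k\in V_k,\qquad \|y_k-u'_k\|\le\Lambda^2\rho,\qquad \|y_{ka}\|^2\le4\Lambda,\qquad \big\|(y_{1a}\ \cdots\ y_{Ka})\big\|^2\le4\Lambda\kappa.
$$

The last constraint bounds the spectral norm of an $R\times K$ matrix. The set $\mathcal C$ is convex and contains $u=(u_1,\dots,u_K)$.

*The derivative at $u$.* For $h_k\in V_k$, we have

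$$
\|\Phi'_uh\|^2=\sum_k\|D_{u_k}h_k\|^2+3\sum_{k\ne l}\langle[h_k,u_k,u_k],[h_l,u_l,u_l]\rangle+6\sum_{k\ne l}\langle[h_k,u_k,u_k],[u_l,h_l,u_l]\rangle.
$$

The second sum equals $\frac1{2m}\sum_a\sum_{k\ne l}\lambda_k^2\lambda_l^2(\Gamma_a)_{kl}\,h_{ka}^*h_{la}$, where $\Gamma_a=\frac1{2m}\sum_{b,c\,:\,(a,b,c)\in\mathcal Z}G_b\circ G_c$. By (R6), the off-diagonal part of $\Gamma_a$ has norm $\tilde O(\delta)$. So this sum has modulus at most $\tilde O(\delta)\|h\|^2$.

By (3.3), (R2) and (R1), the third sum has modulus at most

$$
\tilde O(n^{-1/2})\sum_{k,l}\|h_k^*u_l\|^2\le\tilde O(\kappa/\sqrt n)\|h\|^2=\tilde O(\delta)\|h\|^2.
$$

With (4.1), we conclude that $\|\Phi'_uh\|\ge\frac1{45}\|h\|$.

*The nonlinear terms.* Let $f,g\in\mathcal C-u$, and let $z$ be either $u$ or an element of $\mathcal C-u$. We claim that

$$
\Big\|\sum_k[f_k,g_k,z_k]\Big\|^2\le\tilde O(\delta)\,(\|f\|+\|g\|)^2. \tag{4.2}
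$$

Expand the square. By (3.4), the terms with $k=l$ contribute at most $\tilde O(\rho^2)\|f\|^2$.

For $k\ne l$, we have $|z_k^*z_l|_*\le\tilde O(n^{-1/2})$. When $z=u$, this is (R2). Otherwise it follows from $\|z_k\|\|z_l\|\le\tilde O(\rho^2)$ and (3.1). Let $F_a$ be the matrix with columns $f_{ka}$. The spectral constraint in $\mathcal C$ gives

$$
\sum_{k,l}\|f_k^*f_l\|^2=\frac1{2m}\sum_a\|F_a^*F_a\|_F^2\le\tilde O(\kappa)\|f\|^2,
$$

and likewise for $g$. By (3.3) and Cauchy–Schwarz, the terms with $k\ne l$ contribute at most $\tilde O(\kappa/\sqrt n)\|f\|\|g\|$. This proves (4.2).

Up to permutations of the legs, the remainder in condition 1 is a combination of $O(1)$ sums as in (4.2), with $f=g=h$. The same holds for $(\Phi'_y-\Phi'_u)h'$, with $f=h'$ and $g=h$. Thus Lemma 4.12 applies with $\varepsilon=\tilde O(\sqrt\delta)$ and $\gamma=0$. ∎

### 4.6 The remaining frequencies and the weights

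*Proof of Theorem 4.3.* Lemma 4.14 gives the cores. For $m<c\le L$, consider the equations

$$
T_{-b,\,b-c,\,c}=\sum_k\bar u_{kb}\otimes\bar u_{k,c-b}\otimes u_{kc},\qquad c/3\le b<c/2.
$$

They are linear in the unknowns $u_{kc}$, and their coefficients involve only frequencies up to $2c/3$. By (R6), the smallest singular value of this system is $\Omega(1)$. Solve it by least squares, first for all $c\le3m/2$ and then for the remaining $c$. Each of these two rounds multiplies the error by $n^{O(1)}$.

Next, for $a\in[m]$ we have

$$
T_{a,-a,0}=\sum_ku_{ka}\otimes\bar u_{ka}\otimes u_{k0},\qquad \Sigma_a=\sum_k\lambda_k\,u_{ka}u_{ka}^*.
$$

These equations are linear in $u_{k0}$ and in $\lambda_k$, respectively. Their coefficient vectors are $\beta^0(u_k)=\lambda_k^2\beta_k^0$. The smallest singular value is again $\Omega(1)$, because it is so after applying $\Pi$, by (R3) and Lemma 4.5. Solve both systems, and output $x_k=u_k/\lambda_k$ and $w_k=\lambda_k^3/K$. ∎

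## 5 Matrix norm bounds

In this section we verify (R1)–(R7) for Gaussian images.

### 5.1 Concentration inequalities

Write $Z\prec b$ if $(\mathbb E|Z|^q)^{1/q}\le(q\log n)^{O(1)}\,b$ for all $q\ge2$. This relation is preserved under sums, bounded products, and maxima over $n^{O(1)}$ indices. Taking $q=\log^2n$ shows that $Z\prec b$ implies $|Z|\le\tilde O(b)$ with probability $1-n^{-\omega(1)}$. We choose $c_0$ so that $\Lambda$ dominates all the resulting logarithmic factors.

**Fact 5.1.** *Suppose that all dimensions and numbers of summands are $n^{O(1)}$.*

- *(a) (Hypercontractivity [Jan97].) A polynomial $Z$ of bounded degree in Gaussian variables satisfies $Z\prec(\mathbb E|Z|^2)^{1/2}$.*
- *(b) (Gaussian series [Tro12].) Let $B_i$ be fixed matrices with $\|\sum B_iB_i^*\|,\|\sum B_i^*B_i\|\le v^2$, and let $g_i$ be independent standard Gaussians. Then $\|\sum g_iB_i\|\prec v$, and $\mathbb E\|\sum g_iB_i\|=O(v\sqrt{\log n})$.*
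- *(c) (Matrix Rosenthal inequalities [CGT12], after symmetrization.) Let $Z_i$ be independent with $\|Z_i\|\prec b$. If $\|\sum\mathbb EZ_iZ_i^*\|,\|\sum\mathbb EZ_i^*Z_i\|\le v^2$, then $\|\sum(Z_i-\mathbb EZ_i)\|\prec v+b$. If instead $Z_i\succeq0$ and $\|\sum\mathbb EZ_i\|\le t$, then $\|\sum(Z_i-\mathbb EZ_i)\|\prec\sqrt{tb}+b$.*
- *(d) (Matrix martingales [RX16].) If $Z_1,\dots,Z_N$ are martingale differences with $\|Z_i\|\prec b$, then $\|\sum Z_i\|\prec b\sqrt N$.*

Part (d) is the Schatten-norm inequality $(\mathbb E\|\sum Z_i\|_{S_q}^q)^{2/q}\le(q-1)\sum(\mathbb E\|Z_i\|_{S_q}^q)^{2/q}$, used with $q\ge\log n$.

In several sums below, each summand involves at most two frequencies, and each frequency occurs in $O(1)$ summands. Such a sum splits into $O(1)$ sums of independent terms. We apply Fact 5.1 to each of them without further comment.

### 5.2 Basic estimates

*Conditions (R1) and (R2).* Parts (a) and (c) give $\|x_{ka}\|\prec1$ and $\|X_a\|^2\prec\kappa$. The variable $\|x_k\|^2$ has mean 1 and variance $1/(mR)$. The variables $\|\dot x_k\|^2$ and $\|B(x_k)\|^2$ have variance $O(1/m)$. Their means are $\frac13+O(\frac1m)$ and $\frac34+O(\frac1m)$, since $|\mathcal Z|=3m(m-1)$. Part (a) gives the required bounds.

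For $t<1$, the Chernoff bound gives $\Pr[\|x_{ka}\|^2\le t]\le(te^{1-t})^R\le3t$. The last claim of (R1) then follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

For fixed $\theta$, the sum in (R2) has second moment $1/(mR)$. By Bernstein's inequality for trigonometric polynomials, its supremum is at most twice its maximum on a grid of $O(m)$ points. This proves (R2).

*Condition (R6).* The matrix $G_b\circ G_{c-b}$ is the Gram matrix of the $K$ independent vectors $x_{kb}\otimes x_{k,c-b}$. Since $c\ne0$, these have mean zero and covariance at most $2\,\mathrm{Id}/R^2$. By (c), the Gram matrix has norm $\prec\kappa_2$. Its expectation is $\mathrm{Id}$, except that it is $(1+1/R)\mathrm{Id}$ when $2b=c$. Applying (c) to the sum over $b$ bounds the deviation by

$$
\sqrt{\kappa_2/m}+\kappa_2/m=O(\delta). \tag{5.1}
$$

*Condition (R7).* We have $\langle E_k,[h,u_k,u_k]\rangle=\langle g,h\rangle$, where

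$$
g_a=\frac1{2m}\sum_{l\ne k}\ \sum_{b,c\,:\,(a,b,c)\in\mathcal Z}(u_{kb}^*u_{lb})(u_{kc}^*u_{lc})\,u_{la}.
$$

Multiplying the vectors $x_{jd}$, for $d>0$, by independent uniform phases preserves their joint law. Terms with different pairs $(l,\{b,c\})$ transform by different characters, so they are orthogonal. Each term has second moment $O(R^{-2})$. Hence $\mathbb E\|g_a\|^2=O(K/(R^2m))=O(\rho^2)$, and (a) gives $\|g\|\prec\rho$.

### 5.3 The lifted operators

We now prove (R3). By Wick's formula, for every $s$, including $s=0$, and every complex matrix $Q$,

$$
\mathbb E\,\alpha_{ka}^s=0,\qquad \mathbb E\,|\operatorname{tr}(Q^*\alpha_{ka}^s)|^2=\|Q\|_F^2/R^2. \tag{5.2}
$$

So $\mathbb E\,A_a^{s*}A_a^s=\mathrm{Id}$, and (c) gives $\|A_a^s\|^2\prec\kappa_2$. Applying (c) to the sum over $a$, as in (5.1), yields $\|A^{s*}A^s-\tau_s\mathrm{Id}\|\prec\delta$.

**Lemma 5.2.** $\|M^s-\sum_k\lambda_k^6\beta_k^s\beta_k^{s*}\|\prec\delta$.

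*Proof.* Given $X_a$ and $X_b$, the slice $T^r_{a,b}$ is a Gaussian series in row $r$ of $X_{a+b}$. Its variance parameter is at most

$$
O(1/R)\cdot\max_k\big(\|x_{kb}\|^2\|X_a\|^2+\|x_{ka}\|^2\|X_b\|^2\big).
$$

By (b), $\|T^r_{a,b}\|^2\prec\kappa/R$.

Write $M^s=\sum_{c,r}Z_{c,r}$, where $Z_{c,r}$ collects the terms with slice index $r$ and $a+b+s=c$. This operator has at most one nonzero block in each block row and each block column. Hence $\|Z_{c,r}\|\prec\kappa/(Rm)$.

Reveal the rows of $X_1,X_2,\dots,X_L$ one at a time, in this order. The operator $Z_{c,r}$ depends only on row $r$ of $X_c$ and on frequencies smaller than $c$. We have $\mathbb E\,\overline{x_{kc}(r)}x_{lc}(r)=\mathbf 1_{k=l}/R$. So, conditioned on all earlier rows, the block $(a,b)$ of $Z_{c,r}$ has expectation

$$
Q\ \longmapsto\ \frac1{Rm}\sum_k\lambda_k^6\,(x_{kb}^*\,Q\,x_{k,b+s})\;x_{ka}x_{k,a+s}^*.
$$

Summed over $c$ and $r$, these conditional expectations give exactly $\sum_k\lambda_k^6\beta_k^s\beta_k^{s*}$. The difference in the lemma is therefore a sum of at most $n$ martingale differences. By (d) and (3.1), its norm is $\prec\sqrt n\,\kappa/(Rm)=O(\delta)$. ∎

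### 5.4 Fourth moments of the lifts

We prove (R4), dropping the superscript $s$. We have $\|A_af\|_F^4=\|A_af\otimes A_af\|^2$, and

$$
A_af\otimes A_af=\sum_kf_k^2\,\alpha_{ka}\otimes\alpha_{ka}+W_a\,(f_kf_l)_{k\ne l},
$$

where $W_a$ has columns $\alpha_{ka}\otimes\alpha_{la}$ for $k\ne l$. It suffices to bound the squared norms of the two terms separately.

The first is at most $\max_k\|\alpha_{ka}\|_F^4\,\|f\|^4$. For $s=0$, this inequality holds coefficient by coefficient in the squares $f_k^2f_l^2$.

For the second, the entry of $\mathbb E\,W_a^*W_a$ at $((k,l),(k',l'))$ vanishes unless $\{k,l\}=\{k',l'\}$, and its modulus is at most 1. So $\|\mathbb E\,W_a^*W_a\|\le2$. Also, $\|W_a\|^2/m\le\|A_a\|^4/m\prec\kappa_2^2/m=O(1)$. By (c), $\|\frac1m\sum_aW_a^*W_a\|\prec1$. This spectral bound is a sum-of-squares certificate for the average of the second terms. Condition (R4) follows.

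### 5.5 Third moments of the lifts

We prove (R5). Define

$$
\Theta^{s,a}_{jkl}=\operatorname{tr}\big(\alpha_{ka}^{s*}\,\alpha_{ja}^0\,\alpha_{la}^s\big),\qquad \Theta^s_{jkl}=\frac1m\sum_{a\in[m-s]}\Theta^{s,a}_{jkl}.
$$

If some index among $j,k,l$ occurs exactly once, then $\Theta^{s,a}_{jkl}$ has mean zero. By (5.2), its second moment is $R^{-3}$ when all three indices are distinct, and $O(R^{-2})$ when exactly two agree.

For $j=k=l$, we use $\mathbb E\|x_{ka}\|^4=1+\frac1R$ and $\mathbb E\|x_{ka}\|^6=(1+\frac1R)(1+\frac2R)$. These show that the mean is $\mu$ for $s=0$ and $1$ for $s\ge1$. By (a),

$$
|\Theta^s_{jkl}-\mathbb E\,\Theta^s_{jkl}|\prec
\begin{cases}
R^{-3/2}m^{-1/2}&\text{if }j,k,l\text{ are distinct},\\
R^{-1}m^{-1/2}&\text{if exactly two agree},\\
m^{-1/2}&\text{if }j=k=l.
\end{cases} \tag{5.3}
$$

*The case $s\ge1$.* For fixed $j$, the matrix $(\Theta^s_{jkl})_{k,l}$ is $A^{s*}\mathcal L_{\alpha_j^0}A^s$. By (5.3), its squared Frobenius distance from $\tau_se_je_j^*$ is

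$$
\prec\frac{K^2}{R^3m}+\frac K{R^2m}+\frac1m=O(\delta^2).
$$

*The case $s=0$.* We must represent the form $\sum_{j,k,l}\Theta^0_{jkl}f_jf_kf_l-\mu\sum_kf_k^3$ by a matrix of small norm. A complex matrix suffices, since we can take its real part.

Place the coefficient of $f_k^2f_l$ in row $k$ and column $(k,l)$, including the case $l=k$. These rows have disjoint supports. By (5.3), this part has norm $\prec\sqrt{K/(R^2m)}+m^{-1/2}=O(\delta)$.

The remaining part is $\frac1m\sum_aZ_a$. Here $Z_a$ has entry $\operatorname{tr}(\alpha_{ja}\alpha_{ka}\alpha_{la})$ in row $j$ and column $(k,l)$ when $j,k,l$ are distinct, and it is zero elsewhere. The $Z_a$ are independent and centered.

A product in which some class index occurs only once has mean zero. So $\mathbb E\,Z_aZ_a^*$ is diagonal, with entries at most $K^2/R^3$. For the same reason, each row of $\mathbb E\,Z_a^*Z_a$ has at most two nonzero entries, each of modulus at most $K/R^3$. The variance parameter of $\frac1m\sum_aZ_a$ is therefore $O(\delta^2)$. By (c), it remains to show that $\|Z_a\|\prec\delta m$.

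Fix $a$ and drop it from the notation. Let $U$ be the map with columns $\alpha_k\alpha_l$, for $k\ne l$. We have

$$
\alpha_k\alpha_l=(x_k^*x_l)\,x_kx_l^*-\frac{\alpha_k+\alpha_l}R-\frac{\mathrm{Id}}{R^2}.
$$

For $\|Q\|_F=1$, it follows that

$$
\frac13\sum_{k\ne l}|\operatorname{tr}(Q\alpha_k\alpha_l)|^2\le\max_{k\ne l}|x_k^*x_l|^2\,\|X\|^4+\frac{4K\|A\|^2}{R^2}+\frac{K^2}{R^3}.
$$

Thus $\|U\|^2\prec\kappa^2/R+\kappa_2^2=O(\delta^2L)$.

The matrix $Z$ is obtained from $A^*U$ by deleting the entries with $j=k$ and those with $j=l$. Each deleted part has disjoint row supports and entries $\prec1/R$, so its norm is $\prec\sqrt K/R\le\sqrt{\kappa_2}$. We conclude that

$$
\|Z\|\prec\sqrt{\kappa_2}\,(1+\delta\sqrt L)=O(\delta m).
$$

This proves (R5).

## 6 A spectral gap for the moment map

We now verify (R8), which completes the proof of Theorem 4.4. All estimates in this section hold with probability $1-n^{-\omega(1)}$.

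Fix $x=x_k$. Put $p_a=\|x_a\|^2$ for $a\in I$, and $p_a=0$ otherwise. For $a,b\in I$, define

$$
d_a=\frac1{2m}\sum_{b\in I}p_bp_{a+b},\qquad S_{ab}=\frac1{2m}\sqrt{\frac{p_ap_b}{d_ad_b}}\;p_{a+b}.
$$

The sum defining $d_a$ has $2m-1-|a|$ nonzero terms, and $d_a$ has variance $O(1/m)$. Hence $d_a=1-\frac{|a|}{2m}+o(1)\ge0.4$, uniformly in $a$.

The symmetric matrix $S$ has two explicit eigenvectors. The vector $(\sqrt{p_ad_a})_a$ has eigenvalue 1. The vector $(a\sqrt{p_ad_a})_a$ has eigenvalue $-\frac12$, by the symmetry $b\leftrightarrow-a-b$.

**Lemma 6.1.** *Every other eigenvalue of $S$, counted with multiplicity, exceeds $-0.48$.*

*Proof.* Let $S'$ be obtained from $S$ by replacing the factor $p_{a+b}$ with $\mathbf 1_{a+b\in I}$. The argument for (R2) gives $|p-1|_*\prec m^{-1/2}$. By (3.2), $\|S-S'\|\le\tilde O(1)\,|p-1|_*=o(1)$.

In $\|S'\|_F^2$, replace each $d_a$ by $1-\frac{|a|}{2m}$. This changes the value by a factor $1+o(1)$ and leaves a polynomial of variance $O(1/m)$. Therefore

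$$
\|S'\|_F^2=\iint_{|s|,|t|,|s+t|\le1}\frac{ds\,dt}{(2-|s|)(2-|t|)}+o(1).
$$

The region where $s$ and $t$ have opposite signs contributes $2\ln^22$. The rest has area 1, and there the integrand is at most $\frac12$. So $\|S'\|_F^2\le2\ln^22+\frac12+o(1)<1.47$.

If $S$ had a further eigenvalue at most $-0.48$, Weyl's inequality would give $\|S'\|_F^2\ge1+\frac14+0.48^2-o(1)>1.47$. This is a contradiction. ∎

*Proof of (R8).* Write $h_a=t_ax_a+h_a^\perp$ with $x_a^*h_a^\perp=0$, and put $\phi_a=\sqrt{p_ad_a}\,t_a$. By orthogonality within each block,

$$
\|D_xh\|^2=\frac3{2m}\sum_ad_a\|h_a^\perp\|^2+\frac1{(2m)^2}\sum_{\mathcal Z}p_ap_bp_c\,|t_a+t_b+t_c|^2.
$$

The second term equals $\frac3{2m}\,\phi^*(\mathrm{Id}+2S)\phi$. By Lemma 6.1 and $d_a\ge0.4$, it is at least

$$
3\cdot0.04\cdot0.4\cdot\min_{z\in\mathbb C}\ \frac1{2m}\sum_ap_a\,|t_a-za|^2.
$$

Since $t_{-a}=\bar t_a$, the minimizing $z$ is purely imaginary, and so $(zax_a)_a\in\mathbb R\dot x$. Adding the two terms gives $\|D_xh\|^2\ge0.048\operatorname{dist}(h,\mathbb R\dot x)^2$, which implies (R8). ∎

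## A Proofs of the corollaries

*Proof of Corollary 1.2.* Condition on a regular instance. Subtracting the usual Gaussian bias terms from the products of two or three coordinates of a sample gives unbiased estimators for the entries of $\Sigma/K$ and $T/K$. Each estimator is $\prec n^{O(1)}(1+\sigma^3)$. By Fact 5.1(d), averaging over $N$ samples gives entrywise error $n^{O(1)}(1+\sigma^3)/\sqrt N$, with probability $1-n^{-\omega(1)}$. Apply Theorem 1.1 with $\eta=\varepsilon n^{-C}$. ∎

*Proof of Corollary 1.3.* Let $N=2L+1$. The discrete Fourier transforms $x_k$ of the filters are independent Gaussian images, with $\|x_{k0}\|\le n$ except with probability $n^{-\omega(1)}$. Put $u_k=\gamma_k^{1/3}x_k$. In the Fourier basis, the third cumulant has blocks

$$
N\sum_ku_{ka}\otimes u_{kb}\otimes u_{kc},\qquad a+b+c\equiv0\pmod N.
$$

Algorithm 4.1 uses $\Sigma$ only to compute the $\lambda_k$, and its analysis never uses that the weights sum to one. From the blocks with $a+b+c=0$, it therefore computes $v_k=\theta_k\cdot u_k$ to any desired precision, for some unknown real angles $\theta_k$.

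There are $\Theta(L^2)$ triples $1\le a<b<c\le L$ with $a+b+c=N$. Their blocks equal

$$
N\sum_ke^{-iN\theta_k}\,v_{ka}\otimes v_{kb}\otimes v_{kc},
$$

which is a linear system in the numbers $e^{-iN\theta_k}$. Drop the factor $N$ and normalize the Gram matrix by the number of triples. By Fact 5.1(a), its diagonal entries are $\Theta(1)$. Up to a phase, each off-diagonal entry is an average of $\Theta(L^2)$ orthogonal terms with second moment $O(R^{-3})$, so it is $\prec R^{-3/2}L^{-1}$.

Since $KR^{-3/2}L^{-1}\le\delta$, the Gram matrix is diagonally dominant and well conditioned. Solving the system gives each $\theta_k$ modulo $2\pi/N$, and hence each $u_k$ up to a cyclic shift. ∎
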